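# On convergence of regularized Cholesky estimators of a Gaussian covariance matrix at every sample size

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62H12, 62J07; secondary 62C20

**Keywords:** Covariance matrix estimation; Minimax rate; Modified Cholesky decomposition; Shrinkage; Smoothing

**Abstract.** A large covariance matrix can be estimated by shrinking and smoothing the subdiagonals of its modified Cholesky factor. The existing convergence theorem for this penalized likelihood needs a sample size $n$ much larger than $p\log p$, where $p$ is the dimension, and shows no gain from smoothing. We consider Gaussian data with covariance eigenvalues in a known interval $[1/h,h]$, and minimize the criterion over a bounded set determined by $h$. We bound the Frobenius risk of the global minimizer for every $n\ge1$, every $p$, and every nonnegative lower semicontinuous penalty that is additive over subdiagonals. The bound shows that smoothing improves the rate, even with one observed vector and unknown, unequal innovation variances. We also find the minimax rate for sparse and smooth Cholesky factors, up to constants, at all values of $n$, $p$, sparsity and roughness. A convex version of the estimator attains it, with tuning parameters that depend on the class.

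## 1. Introduction

Longitudinal studies often record many measurements on few subjects. The sample covariance matrix is then singular, and a useful estimator has to exploit structure. For ordered variables, the modified Cholesky decomposition (MCD) of Pourahmadi [1] expresses that structure through the regressions

$$y_t=\sum_{j<t}\phi_{tj}y_j+\varepsilon_t,\qquad T\Sigma T^\top=D. \tag{1}$$

Here $T=I-\Phi$, the matrix $\Phi=(\phi_{tj})$ is strictly lower triangular, and the diagonal matrix $D$ holds the innovation variances.

Huang et al. [2] added an $\ell_1$ penalty on $\Phi$ to the normal likelihood, and Lam and Fan [3] derived rates for such estimators. Tai [4] also penalized second differences along the subdiagonals. For this combined criterion, Liang, Dai and Jin [5] gave a local minimizer with squared Frobenius errors $O_p(s\log p/n)$ for $T$ and $O_p(p\log p/n)$ for $D$, where $s$ counts the nonzero coefficients. They assume

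$$(s+p)\log p/n\to0. \tag{2}$$

This excludes $p\ge n$, and the rates are those of shrinkage alone.

Larger dimensions are allowed by results that treat the rows of $T$ separately. Verzelen [6] obtained oracle inequalities and minimax rates when the complexity of each row is small relative to $n$. Khare et al. [7] and Yu and Bien [8] studied convex criteria, and Liu and Ren [9] found minimax rates for bandable factors. These results do not use smoothness along subdiagonals.

Smoothing of subdiagonals goes back to Wu and Pourahmadi [10]. Ding and Zhou [11] obtained rates for sieve estimators from a single, possibly non-Gaussian, series, assuming local stationarity and rapidly decaying dependence. Dallakyan and Pourahmadi [12] put fused lasso and trend filtering penalties on the subdiagonals of the standard Cholesky factor and proved convergence of their algorithm. In related models, Hebiri and van de Geer [13] analysed $\ell_1$ plus quadratic penalties in regression, and Melnyk and Banerjee [14] treated general norms in vector autoregression by generic chaining. Both work through restricted eigenvalue conditions.

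This paper removes (2) and puts no other condition on $n$ in its place. For Gaussian data with known eigenvalue bounds, we prove the following.

- For any penalty that is additive over subdiagonals, the risk of the constrained global minimizer is controlled by a problem with independent noise and no design matrix (Theorem 1).
- For the criterion of [4,5], this gives explicit bounds that improve with smoothness, and it sharpens the rates of [5] under (2) (Theorem 2 and Corollary 1).
- A suitably tuned convex estimator attains the minimax rate for sparse and smooth factors (Theorem 4).

No decay in the lag and no bound on the sparsity of individual rows is assumed. To our knowledge, neither the general bound nor the minimax rate was known.

The proof of Theorem 1 builds on the unbiased randomization used for $\ell_1$ penalties by Barron et al. [15] and Chatterjee and Barron [16], and on the change of measure argument in Zhang [17]. To reach general penalties, we construct the randomization from Talagrand's chaining theorems [18,19]. Randomizing a telescoping series without bias is also the idea of Rhee and Glynn [20]. The lower bound uses the Gaussian partial colouring argument of Gluskin [21] and a theorem of Marcus, Spielman and Srivastava [22].

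We write $|v|$ for the Euclidean norm, $\|B\|$ for the spectral norm, $\|B\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for entrywise norms. The $k$th subdiagonal of $\Phi$ is $\phi_k\in\mathbb R^{p-k}$. The vector $\nabla^m\Phi$ collects the $m$th differences of all subdiagonals; a subdiagonal of length at most $m$ contributes none. Positive constants $c,C$ may change from line to line. They depend only on $h$, $m$ and the tuning constant $A$ below, and $\asymp$ denotes equality up to such constants.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. Regularized estimation of the covariance matrix

Let $S=n^{-1}\sum_{i=1}^n\boldsymbol y_i\boldsymbol y_i^\top$ and $\|B\|_S^2=\operatorname{tr}(BSB^\top)$. We consider the criterion

$$Q(T,D)=\log\det D+\operatorname{tr}(D^{-1}TST^\top)+P(\Phi),\qquad P(\Phi)=\sum_{k=1}^{p-1}P_k(\phi_k). \tag{3}$$

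Each $P_k:\mathbb R^{p-k}\to[0,\infty]$ is nonrandom and lower semicontinuous. It need not be convex. The main example is

$$P(\Phi)=\lambda_{sk}\|\Phi\|_1+\lambda_{sm}\|\nabla^m\Phi\|_q^q. \tag{4}$$

The case $m=q=2$ is the penalty of [4,5]. The case $q=1$ is of the type proposed in [12].

When $n<p$, the criterion can be unbounded below, as noted in [7]. We therefore put $H=2h$ and

$$\mathcal T=\{T\text{ unit lower triangular}:\|T\|\le H\}.$$

Let $\hat T=I-\hat\Phi$ come from any measurable global minimizer of (3) over $T\in\mathcal T$ and diagonal $D$ with entries in a set $\mathcal I$. We allow two choices.

- The *likelihood version* has $\mathcal I=[1/H,H]$.
- The *least squares version* has $\mathcal I=\{1\}$, as in [23]. It is a convex program when $P$ is convex.

Unless stated otherwise, the results hold for both versions.

Put $\tau_t^2=(\hat TS\hat T^\top)_{tt}$, and let $\hat D$ have the entries $\tau_t^2$ truncated to $[1/H,H]$. In the likelihood version this is the minimizing $D$. Finally, $\hat\Sigma^{-1}$ is $\hat T^\top\hat D^{-1}\hat T$ with its eigenvalues truncated to $[1/H,H]$.

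## 3. Theoretical results

We use two assumptions.

**A1:** The vectors $\boldsymbol y_1,\dots,\boldsymbol y_n$ are independent $N_p(0,\Sigma_0)$, with $n\ge1$ and $p\ge2$.

**A2:** The eigenvalues of $\Sigma_0$ lie in $[1/h,h]$ for a known $h>1$.

Let $T_0=I-\Phi_0$ and $D_0=\operatorname{diag}(\sigma_{0t}^2)$ form the MCD of $\Sigma_0$. The $\sigma_{0t}^2$ are conditional variances, so they lie in $[1/h,h]$. Also $T_0T_0^\top/h\preceq D_0$, so $\|T_0\|\le h$.

**Remark 1.** Theorem 1 of [5] is stated with both tuning parameters of order $O_p(\log p/n)$. Its proof uses the normalization (3) and takes $\lambda_{sk}$ to be a large multiple of $\sqrt{\log p/n}$. Our comparisons refer to this choice of $\lambda_{sk}$.

Let $\Xi$ be strictly lower triangular, with independent entries distributed as

$$\xi=g/\sqrt n+\eta/n. \tag{5}$$

Here $g$ is standard normal and $\eta$ is independent of $g$, with density $e^{-|x|}/2$.

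**Theorem 1.** *Assume A1–A2. There are constants $K,C$, depending only on $h$, such that for every penalty in (3) and every nonrandom $\bar T=I-\bar\Phi\in\mathcal T$ with $P(\bar\Phi)<\infty$,*

$$\mathcal R:=\mathrm E\{\|\hat T-T_0\|_F^2+\|\hat T-T_0\|_S^2\}\le C\{\|\bar T-T_0\|_F^2+\mathcal M(\bar\Phi)\},$$

*where, with the supremum over strictly lower triangular $V$,*

$$\mathcal M(\bar\Phi)=\mathrm E\sup_V\big\{K\langle\Xi,V\rangle-K^{-1}\|V\|_F^2-P(\bar\Phi+V)+P(\bar\Phi)\big\}.$$

**Proof.** See Appendix B. □

The quantity $\mathcal M$ is a sum of $p-1$ terms, each belonging to a penalized denoising problem for one vector. The sample covariance matrix does not appear in it. Nor is there an added term $p/n$, although the likelihood version estimates $p$ variances together with $T$. We next evaluate $\mathcal M$ for the penalties (4).

**Theorem 2.** *Assume A1–A2 and fix $A\ge A_0(h,m)$, a sufficiently large constant. Let $1\le s\le p^2$ and $L=\log(ep^2/s)$. Let $\bar T\in\mathcal T$ be nonrandom with at most $s$ nonzero entries below the diagonal, and put $J=\|\nabla^2\bar\Phi\|_2^2$. For the penalty (4),*

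$$\mathcal R\le C\{\|\bar T-T_0\|_F^2+\delta\}$$

*in each of the following cases. In (b) and (c), $b$ is any integer with $L/n\le b\le2p$.*

*(a) $m=q=2$, $\lambda_{sk}=A(\sqrt{L/n}+L/n)$, $\lambda_{sm}\ge0$, and*

$$\delta=\frac{sL}{n}+\min(\lambda_{sm},\lambda_{sm}^2)J.$$

*(b) $m=q=2$, $\lambda_{sk}=A\sqrt{L/(nb)}$, $\lambda_{sm}>0$, and*

$$\delta=\frac{sL}{nb}+\frac b{nL}+\lambda_{sm}J+\frac{p^2b^3}{n\lambda_{sm}}.$$

*(c) $m\ge1$, $q=1$, $\lambda_{sk}=A\sqrt{L/(nb)}$, $\lambda_{sm}=b^m\lambda_{sk}$, and*

$$\delta=\frac{sL}{nb}+\frac b{nL}+\lambda_{sm}\|\nabla^m\bar\Phi\|_1.$$

**Proof.** See Appendix B. □

One may take $\bar T=T_0$ when $T_0$ is sparse. The integer $b$ acts as a bandwidth: smoothing replaces $n$ by $nb$ in the sparsity term. The bounds carry over to the other matrices as follows.

**Theorem 3.** *Under A1–A2,*

$$\mathrm E\{\|\hat D-D_0\|_F^2+\|\hat\Sigma-\Sigma_0\|_F^2+\|\hat\Sigma^{-1}-\Sigma_0^{-1}\|_F^2\}\le C(\mathcal R+p/n).$$

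*Let $\Pi$ be a nonrandom orthogonal projection on $\mathbb R^p$ and $c_n=\mathrm E(\chi_n^2/n)^{1/2}$. If $\tau=(\tau_t)$ is replaced by $\Pi\tau/c_n$ in the definition of $\hat D$, the bound holds with $p/n$ replaced by $\operatorname{rank}(\Pi)/n+|\sigma_0-\Pi\sigma_0|^2$, where $\sigma_0=(\sigma_{0t})$.*

**Proof.** See Appendix B. □

**Corollary 1.** *Assume A1–A2 and (2), where $\Phi_0$ has at most $s$ nonzero entries and $1\le s\le p^2$. Use the likelihood version, tuned as in Theorem 2(a) with $\lambda_{sm}=O(\sqrt{L/n})$. With probability tending to one, $(\hat T,\hat D)$ is a local minimizer of the unconstrained criterion. Moreover,*

$$\|\hat T-T_0\|_F^2=O_p\Big(\frac{sL}n\Big),\qquad\|\hat D-D_0\|_F^2=O_p\Big\{\frac pn\Big(1+\frac{sL^2}n\Big)\Big\}.$$

**Proof.** See Appendix B. □

Under (2), the allowed range of $\lambda_{sm}$ contains that of [5]. The first rate replaces $\log p$ by $L$. The second is $o_p(p\log p/n)$ whenever $p\to\infty$.

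We turn to optimality. For an integer $1\le s\le p(p-1)/2$, a number $\kappa\ge0$ and $q_0\in[1,\infty]$, let $\mathcal C$ be the class of matrices $\Sigma_0$ that satisfy A2 and

$$\#\{(t,j):\phi_{0tj}\ne0\}\le s,\qquad\|\nabla^m\Phi_0\|_{q_0}\le\kappa s^{1/q_0}.$$

With $L=\log(ep^2/s)$, define

$$r=\min\Big\{\frac Ln,\ \kappa^{\frac2{2m+1}}\Big(\frac Ln\Big)^{\frac{2m}{2m+1}},\ \kappa^2s^{2m}\Big\},\qquad\rho=\min\Big\{s,\ p,\ \frac{\sqrt s}n+sr\Big\}.$$

**Theorem 4.** *Assume A1, and fix $h>1$ and $m\ge1$. Uniformly in $n,p,s,\kappa$ and $q_0$,*

$$\inf_{\tilde T}\sup_{\mathcal C}\mathrm E\|\tilde T-T_0\|_F^2\asymp\rho,$$

*where the infimum is over all estimators. The minimax squared Frobenius risks for $\Sigma_0$ and $\Sigma_0^{-1}$ are both of order $\rho+p/n$. All three rates are attained by the penalty (4) with $q=1$, for tuning parameters determined by $n,p,s,\kappa,h,m$. The value $\lambda_{sk}=\infty$, meaning $\hat T=I$, is allowed.*

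**Proof.** See Appendix B. □

The term $\sqrt s/n$ remains even when $\kappa=0$. It arises because about $\sqrt s$ complete subdiagonals near the lower left corner fit within the sparsity budget. The caps $s$ and $p$ come from the eigenvalue bounds.

## 4. Illustrations

We illustrate the bounds analytically. Consider the autoregression

$$y_t=\sum_{i=1}^kf_i(t/p)\,y_{t-l_i}+\varepsilon_t,$$

where terms with $t\le l_i$ are omitted. The distinct lags $l_i<p$ are unknown and arbitrary. Suppose that $\sum_i\sup|f_i|\le1/2$, that $\sup|f_i''|\le1$, and that the innovation variances are arbitrary numbers in $[1/2,2]$. Then A2 holds with $h=8$, and we may take $s=kp$ and $J\le kp^{-3}$.

Let $n=1$, let $k$ be fixed and let $p\to\infty$. Theorem 2(b), with $b=\lceil\sqrt p\log p\rceil$ and $\lambda_{sm}=p^{13/4}$, gives

$$p^{-1}\mathrm E\|\hat T-T_0\|_F^2=O(p^{-1/2}).$$

Thus the criterion of [4,5], constrained as in Section 2, is consistent per row from one observed vector. The same bound holds on the larger class $\mathcal C$ with $m=q_0=2$ and $\kappa=p^{-2}$, where it is optimal by Theorem 4. Under sparsity alone, Theorem 4 with large $\kappa$ shows that no estimator is uniformly consistent in this sense.

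Suppose also that $\sigma_{0t}$ is a fixed Lipschitz function of $t/p$, and let $\Pi$ average over about $p^{1/3}$ consecutive blocks of nearly equal length. Theorem 3 then gives $p^{-1}\mathrm E\|\hat\Sigma-\Sigma_0\|_F^2=O(p^{-1/2})$.

The number of lags may also grow. For $n=1$, the convex estimator of $T_0$ in Theorem 4 has risk $O\{\sqrt{kp}+kp^{1/5}(\log p)^{4/5}\}$. This is $o(p)$ when $k=o\{(p/\log p)^{4/5}\}$.

## 5. Conclusion and discussion

For Gaussian data with known eigenvalue bounds, penalties on the subdiagonals of the Cholesky factor can be analysed without any relation between $n$ and $p$. The resulting bound is sharp enough to give the minimax rate under sparsity and smoothness.

Several questions remain. The optimal tuning uses $s$ and $\kappa$, and we have not analysed cross-validation. The likelihood version is nonconvex and our results concern its global minimizer; the least squares version has the same bounds and is convex for the penalties (4). Optimality over all the classes $\mathcal C$ is proved for $q=1$ and is not claimed for the quadratic penalty.

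## Appendix A. Auxiliary results

Let $z_t\in\mathbb R^n$ hold the observations of variable $t$, and let $\varepsilon_t\in\mathbb R^n$ now hold its innovations. Thus $\varepsilon_t\sim N(0,\sigma_{0t}^2I)$ is independent of $z_1,\dots,z_{t-1}$. The function

$$\ell(x)=\min_{d\in\mathcal I}(\log d+x/d),\qquad x\ge0,$$

is concave, with slopes in $[1/H,H]$. For strictly lower triangular $\Delta$ with singular values $\psi_i$, put $u_t=\sum_{j<t}\Delta_{tj}z_j$ and

$$G(\Delta)=\sum_t\{\ell(|\varepsilon_t-u_t|^2/n)-\ell(|\varepsilon_t|^2/n)\},\qquad F(\Delta)=\sum_i\min(\psi_i^2,1).$$

Then $\sum_t|u_t|^2=n\|\Delta\|_S^2$. Up to a term free of $\Delta$, we have $\min_DQ(T_0-\Delta,D)=G(\Delta)+P(\Phi_0+\Delta)$. By the Hoffman–Wielandt inequality for singular values, $\sqrt F$ is 1-Lipschitz in the Frobenius norm.

**Lemma 1.** *There are $\theta,c_1>0$, depending only on $h$, such that*

$$\Gamma(\Delta)=c_1F(\Delta)+c_1\|\Delta\|_S^2-G(\Delta)$$

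*satisfies $\mathrm Ee^{n\theta\Gamma(\Delta)}\le1$ for every nonrandom strictly lower triangular $\Delta$.*

**Proof.** Put $\theta=1/(8hH)$, $a=2\theta/H$ and $f(x)=\exp\{-2n\theta\ell(|x|^2/n)\}$. Let $\varphi$ be the density of $\varepsilon_t$. By the slope bounds, both $f_1=fe^{a|x|^2}$ and $f_2=\varphi e^{a|x|^2}/f$ are nonincreasing functions of $|x|$. For fixed $u$,

$$\begin{aligned}\mathrm E\frac{f(\varepsilon_t-u)}{f(\varepsilon_t)}&=e^{-a|u|^2/2}\int f_1(x-u)f_2(x)e^{-2a|x-u/2|^2}dx\\&\le e^{-a|u|^2/2}\int f_1(x)f_2(x)e^{-2a|x|^2}dx=e^{-a|u|^2/2}.\end{aligned}$$

For the inequality, write each of the three factors as a mixture of indicators of balls. The intersection of three balls has the largest volume when they are concentric.

Successive conditioning now gives

$$\mathrm E\exp\{-2n\theta G(\Delta)+an\|\Delta\|_S^2/2\}\le1.$$

By normality,

$$\mathrm E\exp\{-an\|\Delta\|_S^2/4\}=\det(I+a\Delta\Sigma_0\Delta^\top/2)^{-n/2}\le\exp\{-anF(\Delta)/(8h)\}.$$

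The Cauchy–Schwarz inequality yields the claim with $c_1=a/(16h\theta)$. □

The next lemma uses Talagrand's theorems for Gaussian and exponential processes [18,19], in the following form. Let $U\subset\mathbb R^d$ be bounded and nonempty, and let $g,\eta$ have independent coordinates as in (5). There are nested partitions $\mathcal A_l$ of $U$, $l\ge0$, with at most $4^{2^l}$ cells, such that for all $v\in U$,

$$\begin{aligned}\sum_l2^{l/2}\operatorname{diam}_2\mathcal A_l(v)&\le C\,\mathrm E\sup_{w\in U}\langle g,w\rangle,\\ \sum_l2^l\operatorname{diam}_\infty\mathcal A_l(v)&\le C\,\mathrm E\sup_{w\in U}\langle\eta,w\rangle.\end{aligned} \tag{6}$$

Here $C$ is absolute and $\mathcal A_l(v)$ is the cell containing $v$. These partitions are the common refinements of those given by the two theorems.

**Lemma 2.** *Let $\xi\in\mathbb R^d$ have independent coordinates as in (5). Let $R:\mathbb R^d\to(-\infty,\infty]$ satisfy $R(0)=0$ and $\mathrm E\sup_v\{\langle\xi,v\rangle-R(v)\}\le\mu$, where $0<\mu<\infty$. There are countably many vectors $a_\alpha$ with $\|a_\alpha\|_\infty\le1$, and weights $\nu_\alpha>0$ with $\sum\nu_\alpha\le n\mu$, with the following property. Every $v$ with $R(v)<\infty$ can be written as $v=\sum x_\alpha a_\alpha$, where $x_\alpha\ge0$ and*

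$$\sum_\alpha x_\alpha\{1+n|a_\alpha|^2+\log_+(x_\alpha/\nu_\alpha)\}\le C_0n\{R(v)+2\mu\}.$$

*The constant $C_0$ is absolute.*

**Proof.** Since $\xi$ is centred, $R\ge-\mu$. For $i\ge0$, put $r_i=2^i\mu$ and $U_i=\{R\le r_i\}$. Define the norms

$$[v]_y=\sqrt{y/n}\,|v|+(y/n)\|v\|_\infty.$$

For $v\in U_i$ we have $\mathrm E(\langle\xi,v\rangle-r_i)_+\le\mu$. By Jensen's inequality, the same holds with $\langle\xi,v\rangle$ replaced by $|v|g_1/\sqrt n$ or by $\|v\|_\infty\eta_1/n$. Each of these variables therefore exceeds $5r_i$ with probability at most $2^{-i-2}$. The normal and Laplace quantiles give

$$[v]_{i+1}\le Cr_i,\qquad v\in U_i. \tag{7}$$

Moreover $\mathrm E\sup_{U_i}\langle\xi,v\rangle\le2r_i$. By Jensen's inequality, this also holds with $g/\sqrt n$ or $\eta/n$ in place of $\xi$.

Apply (6) to $U_i$. Fix a point in each cell, and let $\pi_l(v)$ be the point in $\mathcal A_l(v)$. Let $l_i$ be the least $l$ with $2^l\ge i+1$. Put $w_{l_i}=\pi_{l_i}(v)$, and $w_l=\pi_l(v)-\pi_{l-1}(v)$ for $l>l_i$. Then $w_l$ depends only on the cell $\mathcal A_l(v)$, and (6)–(7) give

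$$v=\sum_{l\ge l_i}w_l,\qquad\sum_{l\ge l_i}[w_l]_{2^l}\le Cr_i.$$

Let $\alpha$ range over the triples $(i,l,\text{cell})$ with $l\ge l_i$ and $w_l\ne0$. Set

$$\bar x_\alpha=n2^{-l}[w_l]_{2^l},\qquad a_\alpha=w_l/\bar x_\alpha,\qquad\nu_\alpha=n\mu\,2^{-i-1}16^{-2^l}.$$

Then $\|a_\alpha\|_\infty\le1$, $n|a_\alpha|^2\le2^l$ and $\sum\nu_\alpha\le n\mu$. Since $\bar x_\alpha\le Cn2^i\mu$ and $i+1\le2^l$, we also have $\log_+(\bar x_\alpha/\nu_\alpha)\le C2^l$.

Given $v$, take the least $i$ with $v\in U_i$, so that $r_i\le2\{R(v)+2\mu\}$. Put $x_\alpha=\bar x_\alpha$ along the chain of $v$ in $U_i$, and $x_\alpha=0$ otherwise. The required sum is at most $Cn\sum_l[w_l]_{2^l}\le Cnr_i$. □

**Lemma 3.** *Let $v,\xi\in\mathbb R^a$ and $Z=\max_j|\xi_1+\dots+\xi_j|$. Let $\pi\in\mathbb R^a$ be the polynomial sequence of degree less than $m$ that agrees with $v$ at its first $\min(m,a)$ entries. Then*

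$$\|v-\pi\|_\infty\le a^{m-1}\|\nabla^mv\|_1,\qquad|\langle\xi,v\rangle|\le C_mZ\{a^{-1}\|v\|_1+a^{m-1}\|\nabla^mv\|_1\}.$$

**Proof.** Put $w=v-\pi$. Repeated summation gives $\|w\|_\infty\le\|\nabla w\|_1\le a^{m-1}\|\nabla^mv\|_1$. The sequence $\pi$ has at most $m$ monotone pieces, so $\|\nabla\pi\|_1\le2m\|\pi\|_\infty$.

We also have $\|\pi\|_\infty\le C_m\|\pi\|_1/a$. This is clear for $a<4m$. Otherwise at least $a/2$ indices satisfy $|\pi_i|\le2\|\pi\|_1/a$. Choose $m$ of them with gaps at least $a/(4m)$ and apply Lagrange's interpolation formula.

Finally, use $\|\pi\|_1\le\|v\|_1+a\|w\|_\infty$ and the summation by parts bound $|\langle\xi,v\rangle|\le Z(\|v\|_\infty+\|\nabla v\|_1)$. □

Put $\epsilon_0=2^{-25}$. Call a vector *full* if its entries lie in $[-1,1]$ and at least seven eighths of them have modulus at least $\epsilon_0$.

**Lemma 4.** *Let $M_1,j,W$ be positive integers. For $1\le a,a'\le M_1$, let $E_{aa'}\subset\{0,\dots,jW-1\}$ have $j$ elements. There is a full vector $x=(x_{aa'l})_{l\in E_{aa'}}$ such that the matrix $X(\omega)=(\sum_lx_{aa'l}e^{\mathrm il\omega})_{a,a'}$ satisfies*

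$$\sup_\omega\|X(\omega)\|^2\le Cj(M_1+\log W).$$

**Proof.** By Bernstein's inequality for trigonometric polynomials, $\sup\|X(\omega)\|$ is at most twice the maximum over $8jW$ equally spaced frequencies. Separate real and imaginary parts, and use $1/4$-nets of the unit sphere of $\mathbb R^{M_1}$. This bounds $\sup\|X(\omega)\|$ by eight times the largest modulus of at most $n_0=16jW81^{M_1}$ real linear forms in $x$. Each form has a coefficient vector of length at most $\sqrt j$.

Let $x$ be standard normal in dimension $n_1=jM_1^2$, and define $t>0$ by $e^{-t^2/2}=j/(2n_0)$. Šidák's inequality [24] states that a centred Gaussian measure gives an intersection of symmetric slabs at least the product of their measures. Hence, with probability at least

$$\{1-j/(2n_0)\}^{n_0}2^{-n_1}\ge4^{-n_1},$$

all the forms have modulus at most $t\sqrt j$ and $\|x\|_\infty\le1$. The probability that more than $n_1/8$ coordinates have modulus below $\epsilon_0$ is at most $2^{n_1}\epsilon_0^{n_1/8}<4^{-n_1}$. So a suitable $x$ exists. □

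## Appendix B. Proofs of Theorems 1–4 and Corollary 1

**Proof of Theorem 1.** The constant $K$ is chosen below, and we may assume $\mathcal M(\bar\Phi)<\infty$. Write $\hat\Delta=\hat\Phi-\Phi_0$, $\bar\Delta=\bar\Phi-\Phi_0$ and $V=\hat\Phi-\bar\Phi$. Apply Lemma 2 on subdiagonal $k$ to

$$R_k(v)=K^{-1}\{K^{-1}|v|^2+P_k(\bar\phi_k+v)-P_k(\bar\phi_k)\},$$

with any $\mu_k>\mathrm E\sup_v\{\langle\xi,v\rangle-R_k(v)\}$. Put $\mu=\sum_k\mu_k$. By additivity, $K\mu$ can be taken arbitrarily close to $\mathcal M(\bar\Phi)$.

Place each vector $a_\alpha$ on its subdiagonal to obtain a nonrandom matrix $B_\alpha$. Since it occupies a single subdiagonal, $\|B_\alpha\|=\|a_\alpha\|_\infty\le1$. Pooling the subdiagonals, we have $\sum\nu_\alpha\le n\mu$ and $V=\sum x_\alpha B_\alpha$. The $x_\alpha$ depend on the data and satisfy

$$\begin{aligned}\mathcal E&:=\frac1n\sum_\alpha x_\alpha\{1+n\|B_\alpha\|_F^2+\log_+(x_\alpha/\nu_\alpha)\}\\&\le\frac{C_0}K\{K^{-1}\|V\|_F^2+P(\hat\Phi)-P(\bar\Phi)+2K\mu\}.\end{aligned}\tag{8}$$

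*Step 1: change of measure.* Let $\tilde\Delta=\bar\Delta+\sum N_\alpha B_\alpha$, where the $N_\alpha$ are independent Poisson variables. With the data held fixed, write $\mathrm E_\nu$ and $\mathrm E_x$ for expectation when their means are $\nu_\alpha$ and $x_\alpha$, respectively. Both sequences of means are summable, so almost surely only finitely many $N_\alpha$ are nonzero. The Kullback–Leibler divergence of the second law from the first is

$$\sum_\alpha\{x_\alpha\log(x_\alpha/\nu_\alpha)-x_\alpha+\nu_\alpha\}\le n(\mathcal E+\mu).$$

Put $Y_1=\mathrm E_\nu e^{n\theta\Gamma(\tilde\Delta)}$. Lemma 1 gives $\mathrm EY_1\le1$. The entropy inequality and $\log Y_1\le Y_1-1$ give

$$\mathrm E_x\Gamma(\tilde\Delta)\le\theta^{-1}\{\mathcal E+\mu+(Y_1-1)/n\}. \tag{9}$$

*Step 2: removing the randomization.* We have $\mathrm E_x\tilde\Delta=\hat\Delta$ and $\mathrm E_x\|\tilde\Delta-\hat\Delta\|_F^2=\sum x_\alpha\|B_\alpha\|_F^2\le\mathcal E$. By convexity of $\|\cdot\|_S^2$ and the Lipschitz property of $\sqrt F$,

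$$\mathrm E_x\|\tilde\Delta\|_S^2\ge\|\hat\Delta\|_S^2,\qquad\mathrm E_xF(\tilde\Delta)\ge F(\hat\Delta)/2-\mathcal E.$$

Concavity of $\ell$ and its slope bound give

$$\mathrm E_xG(\tilde\Delta)\le G(\hat\Delta)+H\sum_\alpha x_\alpha\|B_\alpha\|_S^2.$$

To bound the last sum, put $\gamma_\alpha=n\|B_\alpha\|_S^2/(4h)-n\|B_\alpha\|_F^2/2$. Since $\|B_\alpha\|\le1$,

$$\mathrm Ee^{\gamma_\alpha}=\det\{I-B_\alpha\Sigma_0B_\alpha^\top/(2h)\}^{-n/2}e^{-n\|B_\alpha\|_F^2/2}\le1.$$

Thus $Y_2=\sum\nu_\alpha e^{\gamma_\alpha}$ has mean at most $n\mu$. The inequality $x\gamma\le x\log(x/\nu)-x+\nu e^\gamma$ yields

$$\sum_\alpha x_\alpha\|B_\alpha\|_S^2\le4h(\mathcal E+Y_2/n).$$

Combining these bounds with (9), we obtain

$$\tfrac12c_1F(\hat\Delta)+c_1\|\hat\Delta\|_S^2\le G(\hat\Delta)+C_1\mathcal E+Y_3. \tag{10}$$

Here $C_1=c_1+4hH+1/\theta$ and $Y_3=4hHY_2/n+\theta^{-1}\{\mu+(Y_1-1)/n\}$, so $\mathrm EY_3\le C_1\mu$.

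*Step 3: using optimality.* Take $K=\max(C_0C_1,72h^2/c_1)$. The definition of $\hat T$ gives $G(\hat\Delta)+P(\hat\Phi)\le G(\bar\Delta)+P(\bar\Phi)$. By (8), the right side of (10) is therefore at most

$$G(\bar\Delta)+2K^{-1}(\|\hat\Delta\|_F^2+\|\bar\Delta\|_F^2)+2K\mu+Y_3.$$

Since $\|\hat\Delta\|\le3h$, we have $F(\hat\Delta)\ge\|\hat\Delta\|_F^2/(9h^2)$. Hence

$$\frac{c_1}{36h^2}\|\hat\Delta\|_F^2+c_1\|\hat\Delta\|_S^2\le G(\bar\Delta)+2K^{-1}\|\bar\Delta\|_F^2+2K\mu+Y_3.$$

Conditionally on the preceding variables, $\varepsilon_t$ is symmetric. Averaging over its sign and using concavity of $\ell$ gives $\mathrm EG(\bar\Delta)\le H\,\mathrm E\|\bar\Delta\|_S^2\le hH\|\bar\Delta\|_F^2$. Take expectations and let $K\mu\downarrow\mathcal M(\bar\Phi)$. □

**Proof of Theorem 2.** We bound $\mathcal M(\bar\Phi)$. Write $\lambda_{sk}=A\lambda$, and put $b=1$ in case (a). Let $C_2=KC_m$, with $C_m$ from Lemma 3, and take $A_1=128$ and $A_0=2^{m-1}A_1C_2$.

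For an interval $I$ of length $a$ in a subdiagonal, let $Z_I$ be the largest absolute partial sum of $\Xi$ on $I$. A variable $\xi$ as in (5) satisfies $\mathrm Ee^{t\xi}\le e^{2t^2/n}$ for $|t|\le n/2$. Doob's inequality gives

$$\Pr(Z_I>z)\le2\exp\{-(n/8)\min(z^2/a,z)\}. \tag{11}$$

Hence $\mathrm EZ_I^4\le Ca^2/n^2$, and for every event $\mathcal B$,

$$\mathrm E(Z_I^2/a)1_{\mathcal B}\le C\Pr(\mathcal B)^{1/2}/n. \tag{12}$$

For the restriction $V_I$ of $V$ to $I$, Lemma 3 gives

$$K|\langle\Xi_I,V_I\rangle|\le C_2Z_Ia^{-1}\|V_I\|_1+C_2Z_Ia^{m-1}\|\nabla^mV_I\|_1. \tag{13}$$

The first term on the right is always at most

$$|V_I|^2/(2K)+CZ_I^2/a. \tag{14}$$

If $Z_I\le A_1\lambda a$, it is also at most $\lambda_{sk}\|V_I\|_1$.

Divide each subdiagonal of length at least $b$ into *windows* with lengths in $[b,2b)$. Each shorter subdiagonal forms one window. By (11), a window of length $a$ satisfies $\Pr(Z_I>A_1\lambda a)\le2e^{-2La/b}$; in cases (b) and (c) this uses $\lambda\le1$. The first terms in (13), summed over any set of windows, are thus bounded by the sum of $\lambda_{sk}\|V_I\|_1+|V_I|^2/(2K)$ plus a remainder free of $V$. By (12), the remainder has mean at most

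$$\frac Cn\Big(\frac{p^2}be^{-L}+\sum_{1\le a<b}e^{-La/b}\Big)\le C\Big(\frac s{nb}+\frac b{nL}\Big). \tag{15}$$

Sparsity of $\bar\Phi$ gives

$$\lambda_{sk}(\|V\|_1-\|\bar\Phi+V\|_1+\|\bar\Phi\|_1)\le2\lambda_{sk}\sqrt s\|V\|_F\le\frac{\|V\|_F^2}{4K}+Cs\lambda^2. \tag{16}$$

It remains to treat the smoothing penalty and the second terms in (13).

*Case (a).* The windows are single entries, so the second terms vanish. Also

$$J-\|\nabla^2(\bar\Phi+V)\|_2^2\le\min(J,8\sqrt J\|V\|_F).$$

After multiplication by $\lambda_{sm}$, this is at most $\|V\|_F^2/(4K)+C\min(\lambda_{sm},\lambda_{sm}^2)J$. If $n\ge L$, then $\lambda^2\le4L/n$ and the claim follows.

If $n<L$, apply Theorem 1 with the comparison matrix $I$ instead. The left side of (16) is then zero, so $\mathcal M(0)\le Cs/n$. Moreover $\|I-T_0\|_F^2\le2\|\bar T-T_0\|_F^2+2H^2s$, and $s\le sL/n$.

*Case (b).* The second term in (13) is at most

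$$C_2Z_Ia^{3/2}|\nabla^2V_I|\le\tfrac12\lambda_{sm}|\nabla^2V_I|^2+Ca^3Z_I^2/\lambda_{sm}.$$

The last terms have total mean at most $Cp^2b^3/(n\lambda_{sm})$. The claim follows from $\frac12\|\nabla^2V\|_2^2-\|\nabla^2(\bar\Phi+V)\|_2^2+J\le2J$.

*Case (c).* Call an interval *bad* if its length is at least two and $Z_I>A_1\lambda b$. Starting from the windows, split each bad interval into two nearly equal halves, and repeat until none is bad. Apply (13) to the resulting intervals. Its second terms sum to at most $\lambda_{sm}\|\nabla^mV\|_1$, and

$$\|\nabla^mV\|_1-\|\nabla^m(\bar\Phi+V)\|_1+\|\nabla^m\bar\Phi\|_1\le2\|\nabla^m\bar\Phi\|_1.$$

For windows that were not split, the first term is treated as before. Every other final interval has a bad parent, and for it we use (14).

In the complete halving tree of a window, a possible parent at depth $j$ has $2^j<2b$ and length at most $4b2^{-j}$. By (11), it is bad with probability at most

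$$2\exp\{-16\min(2^{j-2}L,\sqrt{nbL})\}\le2\exp\{-2L-2\cdot2^{j/2}\},$$

where we used $\sqrt{nbL}\ge\max(L,\sqrt b)$. There are at most $Cp^2/b$ windows, since $b\le2p$. By (12), the additional remainder has mean at most

$$\frac{Cp^2}{nb}e^{-L}\sum_{j\ge0}2^je^{-2^{j/2}}\le\frac{Cs}{nb}.$$

Together with (15) and (16), this proves (c). □

**Proof of Theorem 3.** Put $\tau_t^0=|\varepsilon_t|/\sqrt n$. The triangle inequality gives $|\tau-\tau^0|^2\le\|\hat T-T_0\|_S^2$. The $\tau_t^0$ are independent with means $c_n\sigma_{0t}$, where $c_n\ge\sqrt{2/\pi}$, and

$$\mathrm E(\tau_t^0-\sigma_{0t})^2\le h\,\mathrm E(\chi_n^2/n-1)^2=2h/n.$$

Therefore

$$\mathrm E|\tau-\sigma_0|^2\le C(\mathcal R+p/n),\qquad\mathrm E|\Pi\tau/c_n-\sigma_0|^2\le C\{\mathcal R+\operatorname{rank}(\Pi)/n+|\sigma_0-\Pi\sigma_0|^2\}.$$

Squaring followed by truncation to $[1/H,H]$ is a Lipschitz map, which gives both bounds for $\hat D$. All the factors have bounded spectral norm, so

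$$\|\hat T^\top\hat D^{-1}\hat T-\Sigma_0^{-1}\|_F\le C(\|\hat T-T_0\|_F+\|\hat D-D_0\|_F).$$

Eigenvalue truncation is the Frobenius projection onto a convex set containing $\Sigma_0^{-1}$, so it does not increase this error. Finally, $\|\hat\Sigma-\Sigma_0\|_F\le hH\|\hat\Sigma^{-1}-\Sigma_0^{-1}\|_F$. □

**Proof of Corollary 1.** Take $\bar T=T_0$, so that $J\le16h^2s$. Theorem 2(a) gives $\mathcal R=O(sL/n)=o(1)$, and Theorem 3 gives $\|\hat D-D_0\|_F=o_p(1)$. The constraints are thus inactive with probability tending to one. This proves all claims except the rate for $\hat D$.

We use the standard Gaussian bound $\|S-\Sigma_0\|=O_p(\sqrt{p/n})$. Let $S_t$ be the leading $(t-1)\times(t-1)$ block of $S$. Let $\delta_t$ and $w_t$ be the first $t-1$ entries of row $t$ of $\hat\Phi-\Phi_0$ and of $T_0S$, respectively. Since $T_0\Sigma_0$ is upper triangular, $\max_t|w_t|=O_p(\sqrt{p/n})$.

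The entries of $\hat\Phi$ are bounded, so stationarity gives $\|S_t\delta_t-w_t\|_\infty\le C(\lambda_{sk}+\lambda_{sm})$. Hence $\max_t|\delta_t|^2=O_p(pL/n)$, and

$$\sum_t\{\tau_t^2-(\tau_t^0)^2\}^2=\sum_t(\delta_t^\top S_t\delta_t-2w_t^\top\delta_t)^2=O_p\Big(\frac{pL}n\cdot\frac{sL}n\Big).$$

Since $\sum_t\{(\tau_t^0)^2-\sigma_{0t}^2\}^2=O_p(p/n)$, the result follows. □

**Proof of Theorem 4.** Put $\beta=\{L/(n\kappa^2)\}^{1/(2m+1)}$, with $\beta=\infty$ if $\kappa=0$. Then $r$ equals $L/n$, $L/(n\beta)$ or $\kappa^2s^{2m}$ according as $\beta\le1$, $1<\beta\le s$ or $\beta>s$. We also note that $L\sqrt s\le2p/\sqrt e$.

**Upper bounds.** By Theorem 3, it suffices to prove $\mathcal R\le C\rho$. At most $(m+1)s$ differences are nonzero, so Hölder's inequality gives $\|\nabla^m\Phi_0\|_1\le(m+1)s\kappa$ on $\mathcal C$.

Fix a small constant $c_0<1$. If $r\ge c_0$ or $\sqrt s/n+sr\ge p$, take $\hat T=I$. Then $\mathcal R\le(1+h)\|\Phi_0\|_F^2\le C\min(s,p)\le C\rho$. Otherwise $\rho\asymp\sqrt s/n+sr$, and there are three cases.

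If $\beta\le1$, use Theorem 2(a) with $\bar T=T_0$ and $\lambda_{sm}=0$.

If $1<\beta\le s$, use Theorem 2(c) with $\bar T=T_0$ and $b=\lceil\min(\beta,L\sqrt s)\rceil$. We have $L/n\le b\le2p$ because $r<1$. Since $b\le2\beta$, we get $\lambda_{sm}\|\nabla^m\Phi_0\|_1\le CsL/(nb)$. Also $sL/(nb)+b/(nL)\le sr+3\sqrt s/n$.

If $\beta>s$, we approximate $\Phi_0$. Consider a subdiagonal with $s_k\ge1$ nonzero entries.

- If it contains $m$ consecutive zeros, replace it by zero. Each of its nonzero entries lies in an interval of length at most $2ms_k$ that begins or ends with $m$ zeros.
- Otherwise its length is at most $2ms_k$, and we replace it by the polynomial of Lemma 3.

In both cases Lemma 3 shows that each entry changes by at most $(2ms_k)^{m-1}\|\nabla^m\phi_{0k}\|_1$. The resulting $\bar\Phi$ has $\nabla^m\bar\Phi=0$, and both $\bar\Phi$ and $\bar\Phi-\Phi_0$ have at most $2ms$ nonzero entries. Summing over subdiagonals gives

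$$\|\bar\Phi-\Phi_0\|\le Cs^m\kappa=C\sqrt r,\qquad\|\bar\Phi-\Phi_0\|_F^2\le Csr.$$

For small $c_0$, it follows that $\bar T\in\mathcal T$. Apply Theorem 2(c) with sparsity $s'=\min(2ms,p^2)$ and $b=\lceil\sqrt{s'}\log(ep^2/s')\rceil$. It gives $\mathcal R\le C(sr+\sqrt s/n)$.

**Lower bounds.** We use $D=I$ and $\|\Phi\|\le\epsilon_h:=\min(1/4,1-h^{-1/2})$, which ensures A2. The Kullback–Leibler divergence of the sample law from that at $\Phi=0$ is

$$\tfrac n2\|\Phi T^{-1}\|_F^2\le n\|\Phi\|_F^2.$$

For two such matrices, with $\Delta=\Phi-\Phi'$,

$$\Sigma^{-1}-\Sigma'^{-1}=-\Delta-\Delta^\top+\Phi^\top\Delta+\Delta^\top\Phi'.$$

The Frobenius norm of this difference is at least $(\sqrt2-1/2)\|\Delta\|_F$ and at most $h^2\|\Sigma-\Sigma'\|_F$. The testing bounds below therefore apply to all three matrices.

The further bound $cp/n$ for $\Sigma_0$ and $\Sigma_0^{-1}$ follows from Assouad's lemma [25], applied to diagonal matrices with entries in $\{1,1+c/\sqrt n\}$. It remains to prove the lower bounds $c\sqrt s/n$ and $c\min(s,p,sr)$.

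*Step 1: a packing scheme.* Suppose we have $NW$ strictly lower triangular matrices with disjoint supports and squared Frobenius norms in $[cb,b]$. Suppose they are grouped into $N$ *cells* of size $W\ge256$. A *word* selects one matrix $B_i$ from each cell. Call the word *good* if $\|\sum_ix_iB_i\|^2\le\Lambda$ for some full vector $x$. To each good word attach one such matrix $\Phi=u\sum_ix_iB_i$, where $u>0$.

Assume that at least half the words are good. A Hamming ball of radius $N/4$ contains at most $2^NW^{N/4}$ words. Greedy selection therefore gives at least $W^{N/2}\ge16$ good words at mutual distances greater than $N/4$. By fullness, their matrices have squared Frobenius distances at least $cu^2Nb$.

Suppose that these matrices satisfy the sparsity and roughness constraints, and that

$$u^2\Lambda\le\epsilon_h^2,\qquad nu^2b\le\tfrac18\log W. \tag{17}$$

The divergences are then at most $(N/8)\log W$. By Fano's inequality [25], every test among these matrices has average error probability at least $1/2$. The minimax risk is thus at least $cu^2Nb$.

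*Step 2: the bound $\sqrt s/n$.* Put $b=\lfloor\sqrt s\rfloor\le p-1$. If $b<512$, use the two-point bound for $\Phi=0$ and the matrix whose only nonzero entry is $\phi_{p1}=c/\sqrt n$.

Otherwise take $W=256$ and $N=\lfloor b/512\rfloor$. Use the indicator matrices of the subdiagonals of lengths $b,b-1,\dots,b-NW+1$. Each resulting $\Phi$ is Toeplitz, has at most $s$ nonzero entries and satisfies $\nabla^m\Phi=0$. The norm of a Toeplitz matrix is at most the supremum norm of its symbol. Lemma 4, with $M_1=1$ and $j=N$, therefore makes every word good with $\Lambda=CN$. The choice $u^2=c/(nb)$ satisfies (17) and gives the bound $c\sqrt s/n$.

*Step 3: the bound $\min(s,p,sr)$.* We may assume $r>0$. Let $b_*=\min\{\max(\beta,1),s\}$, so that

$$r\le L/(nb_*),\qquad r\le\kappa^2b_*^{2m}. \tag{18}$$

If $b_*>2^{-10}p$, then $sr\le C\sqrt s/n$ and Step 2 suffices. Otherwise let $b$, $M$ and $N$ be, in turn, the largest powers of two with

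$$b\le b_*,\qquad4bM\le p,\qquad N\le\min(s/b,2^{-16}bM^2).$$

Then $M\ge2^8$, $N\ge1$ and $Nb\asymp s$. Put $\zeta=bM^2/N\ge2^{16}$ and $k=\max(1,N/M)$. We have $\log\zeta\asymp L$ and $k\asymp\max(1,s/p)$.

Divide the lower left $2bM\times2bM$ corner, which lies strictly below the diagonal, into $M^2$ square *tiles* of side $2b$. Let $f(x)=\{4x(1-x)\}^m$ on $[0,1]$ and $f=0$ elsewhere. A *bump* with offset $l\in\{0,\dots,b-1\}$ has the entries $f\{i/(b+1)\}$ at the positions $(i,i+l)$, $1\le i\le b$, of one tile.

Distinct bumps have disjoint supports. Their squared Frobenius norms lie in $[cb,b]$. Their $m$th differences are bounded by $Cb^{-m}$, because $f^{(m-1)}$ is Lipschitz. We now form $N$ cells of bumps such that at least half the words are good, with

$$\log W\asymp L,\qquad\Lambda=C(k+b/L). \tag{19}$$

*Suppose first that $b\le\sqrt\zeta$.* Use only offset zero, and partition the tiles into $N$ cells of size $W=M^2/N\in[\sqrt\zeta,\zeta]$. A word is then a bipartite graph with $N$ edges between tile rows and tile columns.

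In a uniformly random word, the edge from a given cell meets at most $2M/W\le2k$ other edges on average. It meets more than $32k$ with probability at most $1/16$. Hence at least half the words have at most $N/8$ such edges. Give those edges coefficient zero.

The remaining graph has maximum degree at most $33k$. By [22], every finite graph has a signing whose largest eigenvalue is at most the spectral radius of its universal cover. In particular, a bipartite graph of maximum degree $d$ has a signed biadjacency matrix of norm at most $2\sqrt d$. Use these signs as the remaining coefficients. The sum of bumps is the Kronecker product of the signed matrix with a matrix of norm at most one, which proves (19).

*Suppose next that $b>\sqrt\zeta$.* Put $W=\lfloor\sqrt\zeta\rfloor$, $M_1=\min(k,M)$ and $j=k/M_1=\max(1,b/\zeta)$. Then $jW\le b$. Choose $N/(jM_1^2)\le M/M_1$ diagonal blocks of the tile array, each consisting of $M_1\times M_1$ tiles. In each of their tiles, divide the first $jW$ offsets into $j$ cells of size $W$.

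Within one block, a sum of bumps is, after permuting rows and columns, a diagonal contraction times a section of a block Toeplitz operator. The symbol of this operator has the form $X(\omega)$ in Lemma 4. Different blocks share no rows or columns. Every word is therefore good with

$$\Lambda=Cj(M_1+\log W)\le C(k+b\zeta^{-1/2}\log\zeta)\le C(k+b/L).$$

This proves (19) in the second case.

Finally take $u^2=c\min(1/k,r)$ with $c$ small. Conditions (17) follow from (18) and (19). Each $\Phi$ has at most $Nb\le s$ nonzero entries. It has at most $(m+1)s$ nonzero differences, each bounded by $Cub^{-m}$, and by (18) this is at most $\kappa/(m+1)$ for small $c$. The corresponding covariance matrices thus lie in $\mathcal C$ for every $q_0$. Step 1 gives a lower bound of order $u^2Nb\asymp\min(s,p,sr)$. □
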